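# Tight runtime bounds for mutation-only evolution strategies on nearly spherical functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jägersküpper proved that the (1+1) evolution strategy halves its approximation error in $\mathbb R^n$ in $\Theta(n)$ evaluations when the objective function is monotone in the distance from the optimum. We determine what remains of this result when two points have to be ranked correctly only if their distances differ by a factor of more than $1+\varepsilon$.

We consider all strategies that generate points by isotropic mutation and choose the parent and the step length, in any way, from the function values seen so far. For large $n$ and $\varepsilon\le c/\sqrt n$, where $c$ is a small constant, their optimal worst-case runtime for $b\le 2^{\sqrt n}$ halvings is $\Theta(b(n+\varepsilon^2n^3))$. If convex combinations of two points are also allowed, $O(bn)$ evaluations suffice throughout this range. Both upper bounds assume that $\varepsilon$ and the initial error are known. Thus recombination can be faster by a factor of order $n$ than every mutation-only strategy. The lower bound measures what selection can learn about a mutation by a conductance in the family tree of the run.

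*Keywords:* Runtime analysis; Evolution strategies; Lower bounds; Recombination

## 1. Introduction

Evolution strategies (ESs) are often applied to functions that come from simulations or measurements, where small differences between values cannot be trusted. The basic runtime theorem for these algorithms depends on exactly such differences. Jägersküpper [8] showed that the (1+1) ES with the 1/5-rule needs $\Theta(n)$ evaluations to halve its distance from the optimum, provided that a closer point always has a better value. A typical successful step gains a $\Theta(1/n)$-fraction of the distance, and the function must reveal this gain.

The lower bound $\Omega(n)$ was later extended to isotropic sampling with arbitrary selection [9]. The upper bound has been refined [1] and extended to smooth strongly convex functions [13]. None of these results says how the best possible runtime grows when small gains are concealed.

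The closest work concerns noise. Progress-rate calculations for particular strategies predict that recombination and rescaled mutations help on the noisy sphere [2,4]. Convergence of the scale-invariant (1+1) ES under multiplicative noise is analyzed in [10]. For additive noise, [3] bounds the convergence rate of a family of strategies without large mutations. Our lower bound places no restriction on step lengths or on the value-based selection rule, and it is tight in the dimension. To our knowledge, no bound above $\Omega(n)$ per halving was known in this generality for the range of $\varepsilon$ studied here.

### 1.1. The algorithms

**Definition 1.** A *mutation-only strategy* first evaluates a given starting point. In each step it chooses a previously evaluated point $\boldsymbol x$, the *parent*, and a length $\ell>0$. It then evaluates the *child* $\boldsymbol x+\ell\boldsymbol u$, where $\boldsymbol u$ is a fresh uniformly distributed unit vector. The choices may depend on all earlier function values and choices, and on private random bits. The strategy does not see the coordinates of the points.

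Every isotropic mutation can be produced by drawing its length first. The definition therefore covers $(\mu+\lambda)$ and $(\mu,\lambda)$ ESs with success rules or with self-adaptation of a single step size, as well as the Metropolis algorithm and simulated annealing. It does not cover cumulative step-size adaptation, which inspects mutation vectors. It is the Euclidean counterpart of the unary unbiased model of Lehre and Witt [11]. In that model, binary operators save a logarithmic factor on OneMax [6].

### 1.2. The function scenario

**Definition 2.** A Borel function $f:\mathbb R^n\to\mathbb R$ is *$\varepsilon$-monotone* with optimum $\boldsymbol o$ if
$$(1+\varepsilon)\,|\boldsymbol x-\boldsymbol o|<|\boldsymbol y-\boldsymbol o|\quad\Longrightarrow\quad f(\boldsymbol x)<f(\boldsymbol y).$$

The case $\varepsilon=0$ is the scenario of [8]. The starting point has distance 1 from $\boldsymbol o$. The *runtime for $b$ halvings* is the number of evaluations until a point within distance $2^{-b}$ of $\boldsymbol o$ is evaluated. In the analysis we put $\boldsymbol o=\boldsymbol 0$ unless stated otherwise.

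### 1.3. The results

Let $n$ be large, $\varepsilon\le c/\sqrt n$ and $1\le b\le2^{\sqrt n}$. Every mutation-only strategy has runtime $\Omega(b(n+\varepsilon^2n^3))$ on some $\varepsilon$-monotone function (Theorem 10). A strategy that knows $\varepsilon$ attains this bound (Theorem 14). Hence the linear runtime of [8] can be retained by mutation and selection exactly when $\varepsilon=O(1/n)$.

At $\varepsilon=c/\sqrt n$ the optimal mutation-only runtime is $\Theta(bn^2)$, whereas a simple strategy with recombination still needs only $O(bn)$ evaluations. Once $\varepsilon$ exceeds $\sqrt{\log n/n}$ by an unbounded factor, no black-box algorithm is polynomial (Proposition 11).

The difficulty in the lower bound is that a strategy may judge a mutation long after it was made, using any tree of descendants. We regard the family tree as an electrical network. A mutation is a resistor whose resistance is roughly its radial variance, and an observation connects a point to the ground. The gain that can be extracted from a mutation is bounded by its resistance times the square of an effective conductance, divided by $n^3$. These terms telescope over the tree. Conductances also govern reconstruction on fixed trees [7]; here the tree is grown in response to the observations.

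Section 2 treats a single mutation, and Section 3 bounds what can be learned about it. Sections 4 and 5 contain the lower and the upper bounds. Throughout, $n$ is sufficiently large and $C$ denotes an absolute constant that may change from line to line.

## 2. An isotropic mutation as seen from the optimum

Suppose a point at distance $x$ is mutated with length $\ell$. The child has distance $y=(x^2+\ell^2-2x\ell W)^{1/2}$, where $W\in(-1,1)$ has density proportional to $(1-W^2)^m$ with $m=(n-3)/2$. Factoring $1-W^2$ shows that $y$ has density
$$k_\ell(x,y)=c_{n,\ell}\,\frac{y}{x^{n-2}}\,\big[(\ell+y-x)(\ell+x-y)(x+y-\ell)(x+y+\ell)\big]^m \tag{1}$$
on the set where all four factors are positive.

We first record the linear lower bound, whose order is known from [8,9].

**Lemma 3.** *For $\kappa\ge1$ we have $\mathsf P\{y\le x/\kappa\}\le\kappa^{2-n}$. Whatever the past of a run, the next $T$ steps halve the smallest distance found so far with probability at most $2^{T+2-n}$.*

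**Proof.** The function $|\boldsymbol x|^{2-n}$ is superharmonic, so $\mathsf E[y^{2-n}]\le x^{2-n}$. Consequently, one step at most doubles the expected maximum of $|\boldsymbol x|^{2-n}$ over the evaluated points. Markov's inequality gives both claims. □

For small $\ell$, the density (1) is very close to one whose logarithm has an almost constant Hessian. Put $v=\ell^2/(n-3)$.

**Lemma 4.** *There are absolute constants $\ell_0\in(0,1/20]$ and $C_0\ge1$ with the following property. Let $\rho=C_0n$. For every $\ell\le\ell_0$ we have $\rho\le1/(2v)$, and there are probability densities $\tilde k_\ell(x,\cdot)=\exp(-H(x,\cdot))$ on $\mathbb R$, defined for $x\ge1/2$, such that:*

1. *$H$ is $C^2$ and $H_{yy}\ge1/v$. All second partial derivatives of $H(x,y)-(y-x)^2/(2v)$ have absolute value at most $\rho$.*
2. *If $Y$ has density $\tilde k_\ell(x,\cdot)$, then $\mathsf E(Y-\mathsf EY)^4\le Cv^2$. If also $x\le2$, then $\mathsf EY\ge x+nv/6$.*
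3. *$\int(k_\ell(x,y)\,\tilde k_\ell(x,y))^{1/2}\,dy\ge1-C/n^2$.*

The calculation is in Appendix A. We call a step *short* if $\ell\le\ell_0$, and *long* otherwise.

For a long step and $x\ge1/2$ we need two facts. First, (1) shows that $x\mapsto k_\ell(x,y)$ is positive on an interval, where
$$-\partial_x^2\ln k_\ell(x,y)\ge-4n. \tag{2}$$
Second, we have $\partial_xW=1/\ell-W/x$ for fixed $y$, and $\mathsf E[W^4(1-W^2)^{-4}]=O(n^{-2})$. Hence
$$\partial_x\ln k_\ell=-\frac{2mW}{1-W^2}\Big(\frac1\ell-\frac Wx\Big)-\frac1x\quad\text{has $L^4$-norm at most }C\sqrt n. \tag{3}$$

We also use the asymmetric Brascamp–Lieb inequality of Menz and Otto [12]. Appendix B recalls its proof in the form needed here.

**Lemma 5.** *Let $Y$ have density $\exp(-V)$ on an open interval, tending to zero at both ends, where $V$ is $C^2$ and convex. Let $a$ and $F$ have bounded continuous derivatives, with $|a'|\le\kappa V''$. Then $|\mathsf{Cov}(a(Y),F(Y))|\le\kappa\,\mathsf E|F'(Y)|$.*

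## 3. What selection can learn about a mutation

We work first in a *noisy model*. Evaluating a point at distance $D$ returns $D/(1+\eta\xi)$, where $\xi$ is fresh and has density
$$p(\xi)\propto(1-\xi^2)^5,\qquad|\xi|<1.$$
Note that $-(\ln p)''\ge10$ and $\mathsf E|p'(\xi)/p(\xi)|^4<\infty$. In this section we assume
$$\lambda:=\eta^{-2}\ge\rho. \tag{4}$$
In particular, $\eta\le n^{-1/2}\le1/20$.

Consider the following *experiment*. It begins with finitely many initial points whose distances are known and at least 1. The strategy's random bits are fixed, and it makes at most $T$ steps. Write $D_u$ for the distance of a point $u$. A *reading* of $u$ is a number $D_u+\eta\xi$ with a fresh $\xi$.

Whenever a point $u$ is mutated, the following data are added to a *transcript*:

- a reading of $u$;
- for a long step, the exact distance of the child, called its *label*, and its function value;
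- for a short step, a reading of the child, called its *label*, and its function value if the label is at least $0.6$.

The label of an initial point is its distance. The experiment stops as soon as a label is below $0.6$. Thus every parent has distance greater than $1/2$. The transcript contains everything the strategy uses, so it determines the family tree and the step lengths.

In the *smoothed experiment*, the distances after short steps are drawn from $\tilde k_\ell$ instead of $k_\ell$. The rest of this section concerns the smoothed experiment.

Call a point *hidden* if it was created by a short step. For a hidden point $w$, let $\mathcal T_w$ consist of $w$ and all descendants reached from it by short steps only. Let $v_w$ and $H^w$ be the objects of Lemma 4 for the step that created $w$. At any time between steps define, from the leaves upwards,
$$r_w=\frac1{1/v_w+\rho},\qquad G_w=\lambda\cdot\#\{\text{readings of }w\}+\sum_{z\text{ hidden child of }w}g_z,\qquad g_w=\frac{G_w}{1+r_wG_w}.$$
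These are the parallel and series laws for a network with resistances $r_w$ in which each reading is a conductance $\lambda$ to the ground. We have $r_w\le v_w\le\frac32r_w$ and $G_w\ge\lambda$. For $u\in\mathcal T_w$ put
$$\varphi(w,u)=\prod_z(1+r_zG_z)^{-1},$$
where $z$ runs through the path from $w$ to $u$, including both ends.

**Lemma 6.**

1. *At all times, $\sum_{w\text{ hidden}}r_wg_w^2\le2\lambda T$.*
2. *A step with parent $u\in\mathcal T_w$ increases $g_w$ by at least $\lambda\varphi(w,u)^2/2$, where $\varphi$ is computed before the step.*

**Proof.** We have $G_w-g_w=r_wG_wg_w\ge r_wg_w^2$. The sum of $G_w-g_w$ over all hidden points is at most $\lambda$ times the number of readings. This proves the first claim.

A step with parent $u$ increases $G_u$ by at least $\lambda$. By monotonicity we may assume that the increase is exactly $\lambda$. Mark the new values by primes. Along the path,
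$$g_z'-g_z=\frac{G_z'-G_z}{(1+r_zG_z)(1+r_zG_z')},$$
so $g_w'-g_w=\lambda\varphi\varphi'$. If $z\ne w$ is on the path and $\bar z$ is its parent, then $G'_{\bar z}/G_{\bar z}\le g_z'/g_z$. Therefore
$$\frac{\varphi}{\varphi'}=\prod_z\frac{G_z'}{G_z}\cdot\frac{g_z}{g_z'}\le\frac{G_u'}{G_u}\le2.\qquad\square$$

The factor $\varphi(w,u)$ bounds how much an observation at $u$ can say about $w$.

**Lemma 7.** *Let $w$ be hidden and $u\in\mathcal T_w$. Condition on the transcript so far and on the distance of the parent of $w$. Then every $F$ with a bounded continuous derivative satisfies*
$$|\mathsf{Cov}(D_w,F(D_u))|\le r_w\,\varphi(w,u)\,\mathsf E|F'(D_u)|.$$

**Proof.** The joint density of the transcript and the hidden distances is the product of the successive transition and observation densities. Fixing the transcript fixes the tree, so the hidden distances then form a Markov field on a forest.

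For a hidden point $z$, let $\exp(-\Psi_z(y))$ be the likelihood of the observations attached to $\mathcal T_z$, given $D_z=y$. It is continuous, and it is positive exactly on a bounded open interval, on which $\Psi_z$ is $C^2$. We claim that
$$\Psi_z''\ge G_z+4\rho. \tag{5}$$

We use induction from the leaves. Let $\zeta$ be a hidden child of $z$. By Lemma 4 and the induction hypothesis, the Hessian of $H^\zeta(x,y)+\Psi_\zeta(y)$ in a direction $(\alpha,\beta)$ is at least
$$\frac{(\alpha-\beta)^2}{r_\zeta}-4\rho(\alpha^2+\beta^2)+(G_\zeta+4\rho)\beta^2\ \ge\ (g_\zeta-4\rho)\alpha^2.$$
The last inequality follows by minimizing over $\beta$. Marginals of log-concave functions are log-concave [14]. Hence the term
$$-\ln\int\exp\big(-H^\zeta(x,y)-\Psi_\zeta(y)\big)\,dy,$$
which $\zeta$ contributes to $\Psi_z(x)$, has second derivative at least $g_\zeta-4\rho$.

By (2), a child created by a long step contributes at least $-4\rho$ to $\Psi_z''$. A function value $q$ has likelihood proportional to $x\,p((x/q-1)/\eta)$, which is log-concave in $x$. If $z$ has $j$ children, it has $j+1$ readings, and each contributes at least $10\lambda\ge\lambda+9\rho$. Adding these contributions proves (5).

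Given that the parent of $z$ has distance $x$, the density of $D_z$ is proportional to $\exp(-H^z(x,y)-\Psi_z(y))$. Lemma 4 and (5) give
$$H^z_{yy}+\Psi_z''\ge1/r_z+G_z,\qquad|H^z_{xy}|\le1/r_z.$$
For $z$ on the path from $w$ to $u$, let $F_z(y)=\mathsf E[F(D_u)\mid D_z=y]$. If $z\ne w$ has parent $\bar z$, differentiation and Lemma 5 yield
$$|F_{\bar z}'(x)|=\big|\mathsf{Cov}\big(H^z_x(x,D_z),F_z(D_z)\mid D_{\bar z}=x\big)\big|\le\frac{\mathsf E\big[\,|F_z'(D_z)|\ \big|\ D_{\bar z}=x\big]}{1+r_zG_z}.$$
At the top of the path, Lemma 5 gives
$$|\mathsf{Cov}(D_w,F_w(D_w))|\le\frac{r_w}{1+r_wG_w}\,\mathsf E|F_w'(D_w)|.$$
Chaining these inequalities completes the proof. □

Suppose that step $t$ is short and creates $w$. For $s\ge t-1$, let $\mathcal G_s$ be generated by the transcript after step $s$ and by the distance of the parent of $w$. The transcript stays constant after the experiment stops. Put
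$$M_w=\mathsf E[D_w\mid\mathcal G_T]-\mathsf E[D_w\mid\mathcal G_{t-1}].$$
This is the amount by which all later evidence changes the estimate of this mutation.

**Lemma 8.** *With $g_w$ taken at the end of the experiment,*
$$\mathsf E[M_w^4\mid\mathcal G_{t-1}]\le C\,r_w^4\,\mathsf E[g_w^2\mid\mathcal G_{t-1}].$$

**Proof.** Let $\Delta_s$ be the increment of the martingale $\mathsf E[D_w\mid\mathcal G_s]$ in step $s\ge t$. Let $\gamma_s\ge0$ be the increase of $g_w$ in that step, with $g_w=0$ before step $t$. Since $\gamma_s$ depends only on the choices of parents and lengths, it is $\mathcal G_{s-1}$-measurable. We show that, conditionally on $\mathcal G_{s-1}$,
$$\|\Delta_s\|_4^2\le C\,r_w^2\gamma_s. \tag{6}$$

Let $u$ be the parent in step $s$, and let $Z$ be the data recorded in this step. For a bounded measurable $h$, put $F(x)=\mathsf E[h(Z)\mid D_u=x]$. We first check that, for $x>1/2$,
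$$|F'(x)|\le C\sqrt\lambda\;\mathsf E\big[|h(Z)|^{4/3}\ \big|\ D_u=x\big]^{3/4}. \tag{7}$$

Consider the derivative of an observation's log-density with respect to the distance it observes. For a reading, and for a function value at distance above $1/2$, this derivative has $L^4$-norm at most $C/\eta=C\sqrt\lambda$. For a long step, (7) therefore follows from (3), (4) and Hölder's inequality.

For a short step, let $F_1(x,y)$ be the mean of $h(Z)$ when parent and child have distances $x$ and $y$. By Hölder's inequality, both partial derivatives of $F_1$ satisfy the analogue of (7). If $Y$ has density $\exp(-H(x,\cdot))$, then
$$F'(x)=\mathsf E\,\partial_xF_1(x,Y)-\mathsf{Cov}\big(H_x(x,Y),F_1(x,Y)\big).$$
By Lemmas 4 and 5, the covariance is at most $\frac32\mathsf E|\partial_yF_1(x,Y)|$ in absolute value. Jensen's inequality gives (7).

We now prove (6) in three cases.

*Case $s>t$ and $u\notin\mathcal T_w$.* Here $Z$ and $D_w$ are conditionally independent, so $\Delta_s=0$.

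*Case $s>t$ and $u\in\mathcal T_w$.* Lemma 7, (7) and Jensen's inequality give
$$|\mathsf E[h(Z)\Delta_s]|=|\mathsf{Cov}(D_w,F(D_u))|\le C\,r_w\,\varphi(w,u)\sqrt\lambda\,\|h(Z)\|_{4/3}.$$
By duality, $\|\Delta_s\|_4\le Cr_w\varphi(w,u)\sqrt\lambda$. Lemma 6(2) gives (6).

*Case $s=t$.* The parent's distance $x$ is known. Apply Lemma 5 to $\mathsf{Cov}(D_w,F_1(x,D_w))$. The same duality gives $\|\Delta_t\|_4\le Cv_w\sqrt\lambda$. Lemma 4(2) also gives $\|\Delta_t\|_4\le C\sqrt{v_w}$. Since $\gamma_t=\lambda/(1+r_w\lambda)\ge\frac12\min\{\lambda,1/r_w\}$, we obtain (6).

The Burkholder–Rosenthal inequality [5] states that martingale differences satisfy
$$\mathsf E\Big(\sum_s\Delta_s\Big)^4\le C\,\mathsf E\Big(\sum_s\mathsf E[\Delta_s^2\mid\mathcal G_{s-1}]\Big)^2+C\sum_s\mathsf E\Delta_s^4.$$
Apply it conditionally on $\mathcal G_{t-1}$, and use (6) and $\sum_s\gamma_s=g_w$. □

## 4. The runtime: Lower bound

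**Lemma 9.** *There is an absolute constant $c_1>0$ such that the following holds in the noisy model under (4). Whatever the past of the run, the next $T\le c_1\eta^2n^3$ steps halve the smallest distance found so far with probability at most $1/8$.*

**Proof.** Condition on the past and rescale so that the smallest distance is 1. Run the experiment of Section 3. Let $\mathcal E$ be the following event, which is determined by the transcript:

- some label is below $0.6$;
- in every long step from a parent $u$, the child's distance is at least $\min\{\operatorname{label}(u)+\eta,\,1\}$;
- in every short step, the labels of parent and child differ by at most 1.

In the unsmoothed experiment, halving implies the first condition, and the third always holds. The second holds if all long steps have $|W|\le\ell_0/8$. Indeed, for $x\le2$ we then have $y^2\ge x^2+\ell_0^2/2$, so $y\ge x+2\eta$ for large $n$. For $x>2$ we have $y\ge x\sqrt{1-W^2}\ge1$. Thus halving implies $\mathcal E$, except with probability $T\exp(-\Omega(n))$.

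By Lemma 4(3), applied step by step, the laws of the two experiments have Hellinger affinity at least $(1-C/n^2)^T$. Their total variation distance is therefore at most $C\sqrt T/n$. It remains to bound $\mathsf P(\mathcal E)$ in the smoothed experiment.

On $\mathcal E$, follow the ancestral line from an initial point to the last point created. Keep the part that starts at the last point with label at least $0.95$. This part begins at distance at least $0.9$ and ends at distance below $0.65$. Its long steps end below distance 1, so by the second condition they do not decrease the distance.

Let $S$ be the set of points created by the short steps of this part, and put $S=\emptyset$ outside $\mathcal E$. Writing $\bar w$ for the parent of $w$, we have
$$\sum_{w\in S}(D_{\bar w}-D_w)\ge\tfrac14\,\mathbf 1_{\mathcal E}.$$
By the third condition, $D_{\bar w}\le2$ for all $w\in S$.

The set $S$ is determined by the transcript. We may therefore condition the term of $w$ on the final transcript and on $D_{\bar w}$. Lemma 4(2) gives
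$$\tfrac14\mathsf P(\mathcal E)\le\mathsf E\sum_{w\text{ hidden}}\Big(-M_w-\frac{nv_w}6\Big)_+\le\mathsf E\sum_{w\text{ hidden}}\frac{M_w^4}{(nv_w/6)^3}.$$
By Lemma 8 and Lemma 6(1), the right side is at most
$$\frac C{n^3}\,\mathsf E\sum_{w\text{ hidden}}r_wg_w^2\le\frac{CT}{\eta^2n^3}.$$
Since $T\le c_1\eta^2n^3\le c_1n^2$, the probability of halving is at most $Cc_1+C\sqrt{c_1}+o(1)$. This is below $1/8$ for small $c_1$. □

**Theorem 10.** *There are absolute constants $c,c'>0$ such that the following holds for large $n$, for $0\le\varepsilon\le c/\sqrt n$ and for integers $1\le b\le2^{\sqrt n}$. For every mutation-only strategy there is an $\varepsilon$-monotone function on which, with probability at least $2/3$, the runtime for $b$ halvings exceeds*
$$c'\,b\,(n+\varepsilon^2n^3).$$

**Proof.** For $\varepsilon>0$ take $\eta=\varepsilon/3$, which satisfies (4) if $c$ is small. For $\varepsilon=0$ take $\eta=0$ and omit Lemma 9 below. Put
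$$T_0=\max\{n-5,\lfloor c_1\eta^2n^3\rfloor\},\qquad j=\lceil b/2\rceil.$$

Divide a run in the noisy model into stages. A stage ends when the smallest distance has been halved relative to the start of the stage. By Lemmas 3 and 9, each stage ends within $T_0$ steps with conditional probability at most $1/8$. By Markov's inequality, the probability that at least half of the first $j$ stages do so is at most $1/4$.

By Lemma 3, with probability $1-o(1)$ none of the first $jT_0$ steps halves the smallest distance on its own. In that case each stage completed in this time gains less than a factor 4, so $b$ halvings require $j$ complete stages. Hence $b$ halvings occur within $jT_0/2$ steps with probability at most $1/4+o(1)$.

To obtain a fixed function, partition $\mathbb R^n$ into half-open cubes of side $\tau$. Give each cube $Q$ an independent variable $\xi_Q$ with density $p$, and set
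$$f(\boldsymbol x)=\frac{|\boldsymbol x|}{1+\eta\xi_Q}\qquad(\boldsymbol x\in Q).$$
Every such $f$ is $\varepsilon$-monotone, because $(1+\eta)/(1-\eta)\le1+\varepsilon$.

A run on $f$ can be coupled with the noisy run until two evaluated points fall into the same cube. The points of the noisy run are almost surely distinct. Thus the probability of this event within $jT_0$ steps tends to zero as $\tau\to0$. For small $\tau$ the success probability, averaged over $f$, is below $1/3$. Some fixed $f$ therefore has the required property. □

Two elementary examples place the theorem in context. The first is a local-optimum trap in the spirit of Rudolph [15]. The second uses the hiding argument of Singer and Vondrák [16].

**Proposition 11.** *Let $0<\varepsilon\le1$.*

1. *There is an $\varepsilon$-monotone function on which the elitist (1+1) ES with any isotropic mutations halves its error within $T$ steps with probability at most $T(1+\varepsilon)^{2-n}$.*
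2. *For every black-box algorithm and every $T$, there is an $\varepsilon$-monotone function on which it halves its error within $T$ evaluations with probability at most $2T\exp(-\varepsilon^2n/8)$.*

**Proof.** For the first claim let $f(\boldsymbol x)=\exp(2\lceil t\rceil-t)$, where $t=\log_{1+\varepsilon}|\boldsymbol x|$, and $f(\boldsymbol 0)=0$. From distance 1, only points at distance 1 or at most $1/(1+\varepsilon)$ are accepted. Apply Lemma 3.

For the second claim, start at the origin and choose $\boldsymbol o$ uniformly on the unit sphere. Put $f(\boldsymbol x)=\sqrt{1+|\boldsymbol x|^2}$ if $|\langle\boldsymbol x,\boldsymbol o\rangle|\le\varepsilon|\boldsymbol x|/2$, and $f(\boldsymbol x)=|\boldsymbol x-\boldsymbol o|$ otherwise. For $\boldsymbol x\ne\boldsymbol o$, the ratio $|\boldsymbol x-\boldsymbol o|^2/f(\boldsymbol x)^2$ lies in $[1-\varepsilon/2,1+\varepsilon/2]$. Hence $f$ is $\varepsilon$-monotone.

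As long as the first case applies, the answers do not depend on $\boldsymbol o$ and the error is not halved. A fixed query falls into the second case with probability at most $2\exp(-\varepsilon^2n/8)$, by the standard bound for spherical caps. A union bound finishes the proof. □

## 5. The runtime: Upper bounds

Both strategies work in phases. A phase starts with a bound $d$ on the distance of the current point $\boldsymbol x$, initially $d=1$, and it ends by halving $d$. Each *generation* of the phase selects one of two independent standard Gaussian vectors $\boldsymbol m,\boldsymbol m'$. It then adds $a$ times the selected vector to $\boldsymbol x$, where $a=d/(40n)$.

Let $\boldsymbol e=\boldsymbol x/|\boldsymbol x|$. The selection is *correct* if it picks the vector with the smaller component along $\boldsymbol e$.

**Lemma 12.** *Suppose that, conditionally on the past, the selection is correct with probability at least $19/20$ whenever $d/4\le|\boldsymbol x|\le2d$. There is an absolute constant $C_1$ such that $C_1n$ generations lead from $|\boldsymbol x|\le d$ to $|\boldsymbol x|\le d/2$ with probability $1-\exp(-\Omega(n))$.*

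**Proof.** The smaller of two independent standard normal variables has mean $-1/\sqrt\pi$. In the stated range, the Cauchy–Schwarz inequality shows that the selected component has mean at most $-1/\sqrt\pi+\sqrt{2/20}<-1/5$. The expected change of $|\boldsymbol x|^2$ is therefore at most $-2a|\boldsymbol x|/5+2a^2n\le-ad/20$.

Thus $Y=n|\boldsymbol x|^2/d^2$ has drift at most $-1/800$ on $[n/16,4n]$. Whenever $Y\le4n$, its change is bounded in absolute value by
$$\frac{|\langle\boldsymbol m,\boldsymbol e\rangle|+|\langle\boldsymbol m',\boldsymbol e\rangle|}{10}+\frac{|\boldsymbol m|^2+|\boldsymbol m'|^2}{1600n},$$
which has a bounded exponential moment. Hence there are constants $\theta,\theta'>0$ such that, on $\{Y_t\le4n\}$,
$$\mathsf E[\exp(\theta Y_{t+1})\mid\text{past}]\le(1-\theta')\exp(\theta Y_t)+C\exp(\theta n/16).$$
Iterating gives
$$\mathsf E[\exp(\theta Y_t);\ Y_0,\dots,Y_{t-1}\le4n]\le(1-\theta')^t\exp(\theta n)+C\exp(\theta n/16).$$
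Choose $C_1\ge\theta/\theta'$. By Markov's inequality, both exceeding $4n$ during the phase and ending above $n/4$ have probability $\exp(-\Omega(n))$. □

The function may hide the effect of a step of strength $a$, but it cannot hide that of a suitably larger step. For $s>0$ define
$$h(\boldsymbol m,\boldsymbol m')=\operatorname{sgn}\big(f(\boldsymbol x+s\boldsymbol m')-f(\boldsymbol x+s\boldsymbol m)\big),\qquad h_0(\boldsymbol m,\boldsymbol m')=\operatorname{sgn}\langle\boldsymbol m'-\boldsymbol m,\boldsymbol e\rangle.$$

**Lemma 13.** *For every $\beta>0$ there are $K\ge1$ and $c\in(0,1]$ with the following property. If $f$ is $\varepsilon$-monotone, $0<\varepsilon\le c/\sqrt n$, $d/4\le|\boldsymbol x|\le2d$ and $s=K\varepsilon d$, then $\mathsf P\{h\ne h_0\}\le\beta$.*

**Proof.** Rescale to $d=1$. Let $q$ and $q'$ be the squared distances of the two compared points. If $|q'-q|>3\varepsilon q$, then $h=\operatorname{sgn}(q'-q)$. Moreover,
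$$(q'-q)/s=2|\boldsymbol x|\langle\boldsymbol m'-\boldsymbol m,\boldsymbol e\rangle+s(|\boldsymbol m'|^2-|\boldsymbol m|^2).$$
The first term is a centered normal variable with variance at least $1/2$. We have $h=h_0$ whenever its absolute value exceeds
$$s\,\big||\boldsymbol m'|^2-|\boldsymbol m|^2\big|+3q/K.$$
This last quantity has mean at most $2Kc+3(4+K^2c^2)/K$. Choose first $K$ large and then $c$ small, and apply Markov's inequality. □

**Theorem 14.** *There is an absolute constant $c>0$ such that the following holds for large $n$, for $0\le\varepsilon\le c/\sqrt n$ and for integers $1\le b\le2^{\sqrt n}$. Suppose that $\varepsilon$ and the initial distance are known.*

1. *Some mutation-only strategy has runtime $O(b(n+\varepsilon^2n^3))$.*
2. *Some strategy that may also form convex combinations of two points has runtime $O(bn)$.*

*On every $\varepsilon$-monotone function, these bounds hold with probability $1-\exp(-\Omega(n))$. Both strategies use Gaussian mutations and access $f$ only through comparisons.*

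**Proof.** Fix $\beta=10^{-8}$ and take $K$ and $c$ from Lemma 13. The function class grows with $\varepsilon$, so we may assume $\varepsilon\ge1/n$. Put $s=K\varepsilon d$ and
$$\gamma=a/s=1/(40K\varepsilon n)\le1/40.$$
By Lemma 12 and a union bound over the $b$ phases, it suffices to implement one generation with $O(\gamma^{-2})$ evaluations for the first claim, and with $O(1)$ for the second.

*With recombination.* Compare $\boldsymbol x+s\boldsymbol m$ with $\boldsymbol x+s\boldsymbol m'$, and call the better point $\boldsymbol y$. Move to $(1-\gamma)\boldsymbol x+\gamma\boldsymbol y$. This is the rescaling idea of Rechenberg that is analyzed in [4]. By Lemma 13, the selection is correct with probability at least $1-\beta$.

*With mutation only.* Generate the children $\boldsymbol x+a\boldsymbol m$ and $\boldsymbol x+a\boldsymbol m'$. Hold $N$ independent contests. In each contest, mutate both children with Gaussian strength $s\sqrt{1-\gamma^2}$ and compare the two results. Keep the child whose mutants win more contests.

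The outcome of a contest is
$$h\big(\gamma\boldsymbol m+\sqrt{1-\gamma^2}\,\boldsymbol z,\ \gamma\boldsymbol m'+\sqrt{1-\gamma^2}\,\boldsymbol z'\big),$$
where $\boldsymbol z,\boldsymbol z'$ are fresh standard Gaussian vectors. Let $Q$ be its mean given $\boldsymbol m,\boldsymbol m'$. Define $Q_0$ in the same way from $h_0$.

This averaging multiplies a Hermite polynomial of degree $i$ by $\gamma^i$. By antisymmetry, $h-h_0$ has mean zero. Therefore
$$\|Q-Q_0\|_2\le\gamma\|h-h_0\|_2\le2\gamma\sqrt\beta.$$
In particular, $|Q-Q_0|\le\gamma/400$ with probability at least $0.99$.

The variable $X=\langle\boldsymbol m'-\boldsymbol m,\boldsymbol e\rangle/\sqrt2$ is standard normal. With $\Phi$ its distribution function, $Q_0=2\Phi(\gamma X/\sqrt{1-\gamma^2})-1$. With probability at least $0.99$ we have $|X|\ge1/100$, and then $Q_0\operatorname{sgn}X\ge\gamma/200$.

Hence $Q\operatorname{sgn}X\ge\gamma/400$ with probability at least $0.98$. On this event, Chebyshev's inequality shows that $N=\lceil100(400/\gamma)^2\rceil$ contests select correctly with probability at least $0.99$. The total error probability is below $1/20$, and $N=O(\varepsilon^2n^2)$. □

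## 6. Conclusion

For $\varepsilon\le c/\sqrt n$, the optimal worst-case cost of halving the error by isotropic mutation and value-based selection is $\Theta(n+\varepsilon^2n^3)$. The monotonicity assumption of [8] can thus be relaxed by $\varepsilon=O(1/n)$, and by no more, if some mutation-only strategy is to stay linear. Populations, non-elitist selection and step-size rules driven by function values cannot move this limit.

The two strategies of Theorem 14 show why recombination helps. A mutation has to be long to be judged, and it has to be short to be an improvement. Recombination shortens a mutation after it has been judged. Without recombination, a short mutation must be judged through its descendants, at a cost of order $\varepsilon^2n^2$ evaluations for each relative gain of $1/n$.

The hard functions in Theorem 10 are discontinuous and multimodal, and they depend on the strategy. We have not determined the optimal runtime when unimodality is required in addition, nor its exact order for $\varepsilon$ between $c/\sqrt n$ and $\sqrt{\log n/n}$.

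## Appendix A. Proof of Lemma 4

Assume for now only that $\ell\le1/20$ and $x\ge1/2$. Write $\delta=y-x$.

Let $A(\delta)=-m\ln(1-\delta^2/\ell^2)$ for $|\delta|<\ell$, and $A(\delta)=\infty$ otherwise. With $t=\delta/\ell$, we have $vA''=(1+t^2)/(1-t^2)^2$. This is increasing in $|t|$, and it is at most $1+5t^2$ for $|t|\le1/2$. Define the even function $\tilde A$ by $\tilde A(0)=0$ and $\tilde A''(\delta)=A''(\min\{|\delta|,10\ell^2\})$. Then
$$1/v\le\tilde A''\le1/v+500n.$$

Let $L$ be the $C^2$ function that equals $\ln$ on $[1/4,\infty)$ and has $L''=-16$ below $1/4$. Put
$$B(x,y)=-mL(x+y-\ell)-mL(x+y+\ell)-L(y).$$
The function $B$ is convex, and its second partial derivatives are bounded by $16n$. By (1), $k_\ell(x,\cdot)$ is proportional to $\exp(-A-B)$. Define
$$\tilde k_\ell(x,y)=\frac{\exp(-\tilde A(y-x)-B(x,y))}{Z(x)},$$
where $Z(x)$ normalizes. All expectations below refer to this density.

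*Moments.* We have $H_{yy}\ge1/v$ and $|H_y(x,x)|=|B_y(x,x)|\le4n$. So the mode $\delta_*$ of $\delta$ satisfies $|\delta_*|\le4nv\le5\ell^2$. For even $i\ge2$, integration by parts gives
$$\mathsf E(\delta-\delta_*)^i\le v\,\mathsf E[(\delta-\delta_*)^{i-1}H_y]=(i-1)\,v\,\mathsf E(\delta-\delta_*)^{i-2}.$$
Thus $\mathsf E(\delta-\delta_*)^i\le Cv^{i/2}$ for $i=2,4,6,8$. This gives the fourth-moment bound in claim 2. It also gives $\mathsf E|\delta|\le5\ell^2+\sqrt v\le\ell$.

*Claim 1.* Only $(\ln Z)''$ remains to be bounded. Write $Z(x)$ as an integral over $\delta$, and let $\partial=\partial_x+\partial_y$. Then
$$(\ln Z)''=-\mathsf E[\partial^2B]+\mathsf{Var}(\partial B).$$
The first term has absolute value at most $64n$. As $\partial B$ is $32n$-Lipschitz in $\delta$, the second is at most $(32n)^2v=O(n)$. This fixes $C_0$ independently of $\ell_0$. We then choose $\ell_0$ small enough that $C_0n\le1/(2v)$.

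*Claim 2.* For $x\le2$ we have $-B_y(x,x)\ge2m/(4+\ell)\ge n/5$. The identity $\mathsf E[H_y]=0$, together with the bounds on $\tilde A''$ and $B_{yy}$, gives
$$\mathsf E[\delta]/v\ge n/5-516\,n\,\mathsf E|\delta|\ge n/6,$$
provided that $\ell_0$ is small enough.

*Claim 3.* The difference $\Xi=A-\tilde A$ is nonnegative, and it vanishes for $|\delta|\le10\ell^2$. For $|t|\le1/2$ it is at most $m(-\ln(1-t^2)-t^2)\le nt^4$. For $|t|>1/2$ we have $nt^4\ge1$. Finally, $|\delta|>10\ell^2$ implies $|\delta|\le2|\delta-\delta_*|$. Hence
$$\min\{\Xi,1\}\le16n(\delta-\delta_*)^4/\ell^4.$$
For $U=\exp(-\Xi/2)$ it follows that $\mathsf E(1-U)^2\le Cn^2v^4/\ell^8\le C/n^2$. The integral in claim 3 equals
$$\frac{\mathsf EU}{\sqrt{\mathsf EU^2}}=\Big(1-\frac{\mathsf{Var}\,U}{\mathsf EU^2}\Big)^{1/2}\ge1-C/n^2.\qquad\square$$

## Appendix B. Proof of Lemma 5

The functions $\kappa V'+a$ and $\kappa V'-a$ are nondecreasing. Each therefore has nonnegative covariance with $\mathbf 1_{\{Y>y\}}$. Since the density vanishes at both ends,
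$$|\mathsf{Cov}(a(Y),\mathbf 1_{\{Y>y\}})|\le\kappa\,\mathsf{Cov}(V'(Y),\mathbf 1_{\{Y>y\}})=\kappa\exp(-V(y)).$$
Insert this bound into the identity
$$\mathsf{Cov}(a(Y),F(Y))=\int F'(y)\,\mathsf{Cov}(a(Y),\mathbf 1_{\{Y>y\}})\,dy.\qquad\square$$
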